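# Deterministic Oracle Complexity of Finite Mixture Likelihoods: A Moment Matching Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the proportions of a finite mixture with known components can be fitted from derivatives of the log-likelihood. Wang, Ibrahim and Mazumder proved that a cubic regularized Newton method has error $O(1/k^2)$ after $k$ steps. Their constant contains a regularization parameter, which they bound by a multiple of the sample size. It also contains a quantity $\Lambda_3$, the larger of the initial gap and a third moment of likelihood ratios. We show that the best deterministic rate in terms of $\Lambda_3$ is $\Lambda_3/k^4$, up to logarithmic factors. A method using $k$ gradients, $O(\log k)$ Hessians and exact quadratic subproblems attains $O(\Lambda_3/k^4)$ under any polyhedral constraint. Conversely, every deterministic method that queries exact derivatives of a fixed order at $k$ nonnegative points has error $\Omega(\Lambda_3/(k\log k)^4)$ on some instance of size polynomial in $k$. If the sample size is unrestricted, its worst-case error is $\Omega(1/(k\log k)^2)$ in absolute terms. For moments of order $p\ge2$, the optimal exponent is $2p-2$. The hard instances use general nonnegative likelihood matrices.

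## 1 Introduction

This paper concerns the cost of fitting a density $\sum_{i=1}^M w_i\psi_i$ to observations $X_1,\dots,X_N$ when only the weights $w_i$ are unknown. The data enter through the nonnegative matrix $B_{ij}=\psi_i(X_j)$. Every nonnegative matrix arises in this way for suitable densities.

### 1.1 Learning mixture proportions by Newton-type methods

The maximum likelihood weights solve

$$
f^*:=\min_{w\in\mathcal C}\ f(w),\qquad f(w):=-\frac1N\sum_{j=1}^N\log\langle B_j,w\rangle . \tag{1.1}
$$

Here $B_j$ is column $j$ of $B$, and $\mathcal C$ is a polytope contained in the unit simplex $\Delta_M$. The choice $\mathcal C=\Delta_M$ is standard in empirical Bayes estimation [14, 15]. Smaller polytopes encode shape constraints.

Wang, Ibrahim and Mazumder [24] solve (1.1) by Newton steps with a cubic penalty in the local Hessian norm. With all tolerances set to zero, their Theorem 3.3 gives

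$$
f(w^{k+1})-f^*\le \frac{10\,(1+\bar L/2)\,\Lambda_3}{(k+2)^2}. \tag{1.2}
$$

The number $\bar L$ is the largest penalty parameter used, and their Lemma 3.2 bounds it by $\max\{48N,L_0\}$, where $L_0$ is its initial value. The number $\Lambda_3$, defined in (2.1), is the maximum of their constant $C_1$ and the initial gap. Our aim is to determine how far (1.2) can be improved.

### 1.2 Learning mixture proportions from derivatives

A *deterministic method of order $q$* is given $M$, $N$, $\mathcal C$ and a starting point $w^0\in\mathcal C$ with $f(w^0)<\infty$. It chooses query points in $\mathbb R^M_+$, each as a function of the earlier answers. At each point it receives the exact values of $f$ and of all partial derivatives of order at most $q$, or the message $f=+\infty$. After at most $k$ queries it returns a point $\hat w\in\mathcal C$. Computation between queries is free.

The model includes the algorithm of [24], proximal Newton methods, Frank-Wolfe methods and EM. Each trial point of a line search counts as a query. The model does not include solvers that work with individual columns of $B$, such as interior point methods applied to the dual.

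The usual lower bound constructions hide information in pieces of the objective that are flat at the query points. That device is unavailable here, since every nonzero term of (1.1) has a nonzero Hessian throughout its domain.

### 1.3 Contributions

Fix a real $p\ge2$ and an integer $q\ge1$. Let $\Lambda_p$ be the $p$-th moment analogue of $\Lambda_3$.

**Upper bound.** We give a method of order two with error $O(\Lambda_p/k^{2p-2})$ (Theorem 3.3). It evaluates $O(\log k)$ Hessians and solves one convex quadratic program over $\mathcal C$ exactly per query. For $p=3$, this removes the factor $1+\bar L/2$ from (1.2) and replaces $k^2$ by $k^4$.

**Matching lower bound.** Our main result is that every deterministic method of order $q$ has worst-case error $\Omega(\Lambda_p/(k\log k)^{2p-2})$ (Theorem 4.1(a)). This holds for $\mathcal C=\Delta_M$, with $M$ and $N$ polynomial in $k$. Thus neither more Hessians nor higher derivatives improve the exponent. The same instances show that no such method reaches accuracy $\varepsilon$ in a number of queries polylogarithmic in $M$, $N$ and $1/\varepsilon$.

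**Data-independent lower bound.** With $M$ polynomial and $N$ exponential in a power of $k$, the error is $\Omega(1/(k\log k)^2)$ (Theorem 4.1(b)). Hence, in this model, the exponent $2$ in (1.2) cannot be raised if the constant may depend only polylogarithmically on $M$, and not on $N$ or $B$.

We claim no lower bound for randomized methods, or for the particular matrices generated by Gaussian or Bernstein components. Our constants are large and have not been optimized.

### 1.4 Related Work

For convex functions with a Lipschitz Hessian, cubic regularization has rate $1/k^2$ [21]. Acceleration gives $1/k^3$ [20] and, with a line search, $1/k^{7/2}$ [17]. Arjevani, Shamir and Shiff [3] proved that the last exponent is optimal for deterministic methods; see also [1]. Theirs is the closest earlier lower bound. Its hard functions are built from $|t|^3$ and are not of the form (1.1).

For self-concordant objectives, Hanzely et al. [12] obtain a $1/k^2$ rate for the local-norm cubic step under a stronger regularity condition. Dvurechensky and Nesterov [11] analyze unconstrained path following, with a cost roughly the square root of the scaled initial gap. For (1.1) the scaling factor is $N$.

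Among first order methods, EM has error $O((\log M)/k)$ on the simplex [26]. The first order lower bounds in [2, 10] concern classes of relatively smooth functions. We know of no earlier lower bound for mixture likelihoods that allows exact Hessians.

Our proofs use several known ideas:

- The inner loop of our method is the accelerated scheme of [4, 23]. The reuse of Hessians is studied in [9].
- Resisting oracles come from [18]. Our flow energy on a de Bruijn graph [8] plays the role of Nesterov's quadratic chain [19].
- Constructing measures with equal moments by duality is standard in statistical lower bounds [7, 16, 25].
- Exact quadrature with equal weights is the subject of [5, 22], and [6, 13] obtain it by topological arguments.

**Organization.** Section 2 fixes notation. Section 3 gives the method and its rate. Section 4 states the lower bounds and describes the hard instances. All proofs are in Appendices A and B.

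## 2 Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. For a positive semidefinite $H$, let $\|u\|_H^2=u^\top Hu$. The symbol $\mathbb E$ denotes the average over a uniformly chosen column $b$ of $B$, so that $f(w)=-\mathbb E\log\langle b,w\rangle$. Constants implied by $\lesssim$, $O$ and $\Omega$ depend only on $p$ and $q$.

The 1-Wasserstein distance is denoted by $\mathcal W$. For a finite list $a$ of real numbers, $\mu_a$ is the law of a uniformly chosen entry. We put $\nu=\frac12(\delta_{-1/2}+\delta_{1/2})$.

### 2.1 Preliminaries on likelihood ratios

Let $w^*$ solve (1.1). By strict convexity of $-\log$, the values $\langle b,w^*\rangle$ do not depend on which solution is chosen. For $w\in\mathcal C$ with $f(w)<\infty$, put

$$
G(w):=f(w)-f^*,\qquad r_w:=\frac{\langle b,w^*\rangle}{\langle b,w\rangle},\qquad V(w):=\mathbb E\,(r_w-4)_+ .
$$

Both $G$ and $V$ are convex. With $X^0:=\{w\in\mathcal C: f(w)\le f(w^0)\}$, define

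$$
\Lambda_p:=\max\Big\{G(w^0),\ \sup_{w\in X^0}\mathbb E\max\big(|r_w-1|^p,\ |r_w^{-1}-1|^p\big)\Big\}. \tag{2.1}
$$

For $p=3$, the supremum is the constant $C_1$ of [24].

We will often use the function

$$
h(t):=t-1-\log t=\int_1^t\frac{s-1}{s}\,ds\ \ge\ \frac{(t-1)^2}{2\max\{1,t\}}\ \ge\ \frac{(t-2)_+}{2},\qquad t>0. \tag{2.2}
$$

The Bregman divergence of $f$ is

$$
f(u)-f(w)-\langle\nabla f(w),u-w\rangle=\mathbb E\,h\big(\langle b,u\rangle/\langle b,w\rangle\big). \tag{2.3}
$$

## 3 A restarted accelerated method for Problem (1.1)

Since $B\ge0$, moving halfway from $w$ to any feasible point reduces no likelihood $\langle b,w\rangle$ by more than half. The Hessian at $w$ therefore controls the curvature along all such moves. Algorithm 1 uses it as a fixed metric for one stage of accelerated gradient steps.

> **Algorithm 1.** A restarted accelerated method for Problem (1.1).
>
> **Input:** $w^0$ and $p\ge2$. Put $\gamma=(16/15)^{1/(2p-2)}$.
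>
> **For** $t=0,1,2,\dots$
>
> 1. Set $w=w^t$, $m=\lceil150\gamma^t\rceil$, $H=\nabla^2f(w)$, $\phi(y)=f((w+y)/2)$ and $y_0=z_0=w$.
> 2. For $i=1,\dots,m$, compute
> $$x_i=\frac{(i-1)y_{i-1}+2z_{i-1}}{i+1},$$
> $$z_i\in\operatorname*{argmin}_{z\in\mathcal C}\Big\{\langle\nabla\phi(x_i),z\rangle+\frac1i\|z-z_{i-1}\|_H^2\Big\},$$
> $$y_i=\frac{(i-1)y_{i-1}+2z_i}{i+1}.$$
> 3. Let $\bar x$ be the average of $x_1,\dots,x_m$ with weights proportional to $i(i+1)$. Set $w^{t+1}=(w+\bar x)/2$.

Since $x_1=w$, a stage takes $m$ queries, and only the first needs a Hessian. The matrix $H$ may be singular. The method does not need to know $\Lambda_p$.

### 3.1 Computational guarantees

A small gap $G(w)$ gives only logarithmic control of large ratios $r_w$. We therefore also track $V(w)$. The average in Step 3 controls both quantities.

**Lemma 3.1** *(One stage).* Let a stage lead from $w$ to $w^+$, and put $R^2=\mathbb E(r_w-1)^2$. Then $f(w^+)\le f(w)$, and

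$$
G(w^+)\le\frac58G(w)+\frac{18R^2}{m^2},\qquad V(w^+)\le3G(w)+\frac{12R^2}{m^2}.
$$

**Lemma 3.2** *(Distance to the solution).* For $w\in X^0$ and $U>0$,

$$
\mathbb E(r_w-1)^2\le128\,G(w)+2U\,V(w)+U^{2-p}\Lambda_p .
$$

**Theorem 3.3** *(Global convergence).* Let $\hat w$ be the last point $w^t$ that Algorithm 1 produces within $k\ge2$ queries, with exact subproblem solutions. Then

$$
f(\hat w)-f^*\lesssim\frac{\Lambda_p}{k^{2p-2}},
$$

and $O(\log k)$ Hessians have been evaluated.

## 4 Lower bounds for methods of any fixed order

**Theorem 4.1** *(Lower bounds).* Fix $p\ge2$ and $q\ge1$. There are constants $c,c'>0$ such that the following holds for every $k\ge2$ and every deterministic method of order $q$ with $k$ queries. In both parts, $\mathcal C=\Delta_M$ and $w^0$ is uniform.

**(a)** There is an instance with $M,N\le k^{c'}$ on which

$$
f(\hat w)-f^*\ge\max\Big\{\frac{c\,\Lambda_p}{(k\log k)^{2p-2}},\ k^{-c'}\Big\}.
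$$

**(b)** There is an instance with $M\le k^{c'}$, $\log N\le k^{c'}$ and $\Lambda_p\le c'(k\log k)^{2p-4}$ on which

$$
f(\hat w)-f^*\ge\frac{c}{(k\log k)^2}.
$$

**Corollary 4.2** *(Minimax rate).* Let $q\ge2$. Over all instances of (1.1) with $\Lambda_p\le1$, the optimal worst-case error of deterministic methods of order $q$ with $k$ queries is $O(k^{-(2p-2)})$ and $\Omega((k\log k)^{-(2p-2)})$.

The construction has three parts. We first find lists of observations that derivatives near zero cannot tell apart. We then use them to turn (1.1) into a network flow problem with one nearly free path. Finally, we choose the path so that each query uncovers only $O(\log k)$ of its nodes.

### 4.1 Lists with matching derivatives

**Lemma 4.3** *(Matching lists).* There is a constant $c_0=c_0(p,q)\ge1$ with the following property. For every integer $T\ge2$ and every $\kappa\ge1$, there are $\theta\in(0,1/8]$, an even integer $J$ and a list $a\in[-\frac12,\infty)^J$ such that $\max\{J,1/\theta\}\le(\kappa T)^{c_0}$ and

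$$
\mathcal W(\mu_a,\nu)\le\frac{c_0}\kappa,\qquad \frac1J\sum_i|a_i|^p\le c_0\kappa^{p-2}. \tag{4.1}
$$

Moreover, for any $z_1,\dots,z_T\in[0,2\theta]$, there is a list $\tilde a\in[-\frac12,\infty)^J$ with

$$
\frac1J\sum_i|\tilde a_i|\le\frac{c_0}\kappa,\qquad \frac1J\sum_i|\tilde a_i|^p\le c_0\kappa^{p-2}, \tag{4.2}
$$

such that $\sum_i\log(1+a_iz)$ and $\sum_i\log(1+\tilde a_iz)$ have the same derivatives of orders $0,\dots,q$ at every $z_t$.

We call a list in $[-\frac12,\infty)^J$ *light* if it satisfies (4.2). On $[0,1]$, the function $-\frac1J\sum_i\log(1+a_iz)$ is comparable to $z^2$, up to an error $O(1/\kappa)$. For a light list it is $O(1/\kappa)$. Near zero, rare large entries make the two functions agree.

### 4.2 The hard instances

**Parameters.** For an integer $L\ge1$, set

$$
T=k+1,\qquad d=TL+2,\qquad n=2^{15}d,\qquad \kappa=2c_0n^2,\qquad Q=2^L.
$$

Take $\theta$, $J$ and $a$ from Lemma 4.3. We require

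$$
Q\ge\max\{n^2,\ 8LT/\theta\}. \tag{4.3}
$$

The right side is at most a fixed power of $TL$. Thus (4.3) holds for $L=\lceil c_1\log T\rceil$ with a large enough constant $c_1(p,q)$, and we fix this choice. Then $n$ is of order $k\log k$, while $Q$ and $J$ are bounded by powers of $k$.

**Coordinates.** There are $M=nQ$ coordinates, indexed by *nodes* $(\ell,v)$ with layer $\ell\in[n]$ and $v\in\{0,\dots,Q-1\}$. The two successors of $(\ell,v)$ are $(\ell+1,\,2v\bmod Q)$ and $(\ell+1,\,(2v+1)\bmod Q)$.

For $w\in\mathbb R^M_+$, define

$$
\sigma_\ell=n\sum_vw_{\ell,v},\qquad \sigma_{n+1}=\sigma_1,\qquad \tau_\ell=\frac{\sigma_\ell+\sigma_{\ell+1}}2 .
$$

When all $\sigma_\ell$ are positive, let $x_\ell$ be the probability vector with entries $x_{\ell,v}=nw_{\ell,v}/\sigma_\ell$. Define imbalance vectors $g_\ell\in\mathbb R^Q$ by

$$
g_{\ell,v}=\frac{n\,(w_{\ell,v}+w_{\ell,v+Q/2}-w_{\ell+1,2v}-w_{\ell+1,2v+1})}{2\tau_\ell}\quad(\ell<n,\ v<Q/2),
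\qquad
g_{n,0}=\frac{\sigma_1-nw_{1,0}}{2\tau_n}.
$$

All other entries are zero. Note that $\|g_\ell\|_1\le1$.

**Columns.** The matrix $B$ has $2n$ blocks of equal size, namely a *node block* and a *link block* for each $\ell$. Their columns are specified by

$$
\langle b,w\rangle=\sigma_\ell\,(1+\langle\xi,x_\ell\rangle)\quad\text{(node block)},\qquad
\langle b,w\rangle=\tau_\ell\,(1+\langle\zeta,g_\ell\rangle)\quad\text{(link block)}. \tag{4.4}
$$

The vectors $\xi$ and $\zeta$ are chosen in one of two ways.

- *Sparse version.* The columns of a block are indexed by pairs $(v,i)$ with $i\in[J]$. We take $\xi=a_ie_v$ and $\zeta=\frac12(-1)^ie_v$, where $e_v$ is a coordinate vector. Here $N=2nQJ$, and we put $\lambda=1/Q$.
- *Dense version.* The columns of a block are indexed by $(i_v)_v\in[J]^Q$. We take $\xi_v=a_{i_v}$ and $\zeta_v=\frac12(-1)^{i_v}$. Here $N=2nJ^Q$, and we put $\lambda=1$.

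Both expressions in (4.4) are linear in $w$ with nonnegative coefficients. For $w\ge0$, the value $f(w)$ is finite exactly when all $\sigma_\ell$ are positive.

**Opening a node.** Fix a node $(\ell,v)$. In the dense version, node block $\ell$ splits into groups of $J$ columns that share all indices except $i_v$. In the sparse version, we consider the single group $\{(v,i):i\in[J]\}$. Within a group, $\xi_v$ runs through the list $a$ and the other entries of $\xi$ are fixed.

To *open* $(\ell,v)$ is to replace these values of $\xi_v$, in each group, by a light list. Different groups may receive different lists. Opening preserves nonnegativity of $B$ and the set of $w\ge0$ at which $f$ is finite.

A *path* is a sequence $\pi_1=0,\pi_2,\dots,\pi_n$ in which $(\ell+1,\pi_{\ell+1})$ is a successor of $(\ell,\pi_\ell)$. In the next three lemmas, exactly the nodes $(\ell,\pi_\ell)$ of some path have been opened. Put

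$$
\mathcal E(w)=\sum_{\ell=1}^n\Big(\sum_{v\ne\pi_\ell}x_{\ell,v}^2+\|g_\ell\|_2^2\Big),\qquad
\mathcal R(w)=\sum_{\ell=1}^n\big(h(\sigma_\ell)+h(\tau_\ell)\big).
$$

The energy $\mathcal E$ charges a flow from $(1,0)$ for leaving the path and for violating conservation.

**Lemma 4.4** *(Likelihood and energy).* For $w\in\Delta_M$ with $f(w)<\infty$,

$$
\lambda\Big(\frac{\mathcal E(w)}8-\frac1n\Big)\le2nf(w)-\mathcal R(w)\le\lambda\Big(\frac{\mathcal E(w)}6+\frac1n\Big).
$$

**Lemma 4.5** *(Optimality gap).* If $w\in\Delta_M$, $f(w)<\infty$ and $x_{d,\pi_d}\le1/8$, then $f(w)-f^*\ge2\lambda/n^2$.

**Lemma 4.6** *(Moment bound).* For uniform $w^0$, we have $\Lambda_p\lesssim\lambda n^{2p-4}$.

### 4.3 The resisting oracle

**Proposition 4.7** *(Hiding the path).* Consider either version, and any deterministic method of order $q$ with $k$ queries. One can open the nodes of a path so that, on the resulting instance, the output satisfies $f(\hat w)=\infty$ or $x_{d,\pi_d}(\hat w)\le\theta$.

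Theorem 4.1 follows by combining this proposition with Lemmas 4.5 and 4.6.

## A Postponed Proofs

### A.1 Proofs for the upper bound

#### A.1.1 Proof of Lemma 3.1

For $y\in\mathcal C$ we have

$$
\nabla^2\phi(y)=\mathbb E\,\frac{bb^\top}{\langle b,w+y\rangle^2}\preceq H .
$$

Also, $\|w^*-w\|_H^2=R^2$. Let $\phi_i$ be the linearization of $\phi$ at $x_i$, and put $\mathcal D_i(u)=\phi(u)-\phi_i(u)\ge0$.

Since $y_i-x_i=2(z_i-z_{i-1})/(i+1)$, the Hessian bound and convexity give

$$
i(i+1)\phi(y_i)\le(i-1)i\,\phi(y_{i-1})+2i\,\phi_i(z_i)+2\|z_i-z_{i-1}\|_H^2 .
$$

The optimality condition for $z_i$ gives, for every $u\in\mathcal C$,

$$
2i\,\phi_i(z_i)+2\|z_i-z_{i-1}\|_H^2\le2i\,\phi_i(u)+2\|u-z_{i-1}\|_H^2-2\|u-z_i\|_H^2 .
$$

Summing these inequalities, we obtain

$$
i(i+1)\big(\phi(y_i)-\phi(u)\big)+2\sum_{l\le i}l\,\mathcal D_l(u)\le2\|u-w\|_H^2 . \tag{A.1}
$$

Next we show that $\bar x$ is a convex combination of the points $y_l$. We have $x_1=y_0$. For $i\ge2$, eliminating $z_{i-1}$ gives

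$$
(i+1)x_i=(2i-1)y_{i-1}-(i-2)y_{i-2}.
$$

With $S=m(m+1)(m+2)/3$, it follows that

$$
S\bar x=2y_0+\sum_{l=1}^{m-1}\beta_ly_l,\qquad \beta_l=(l+1)(2l+1)-l(l+2)\mathbf 1_{\{l\le m-2\}} .
$$

The coefficients sum to $S$, and $0<\beta_l\le3l(l+1)$.

Taking $u=w$ in (A.1) shows that $\phi(y_l)\le f(w)$ for all $l$. Hence $f(w^+)=\phi(\bar x)\le f(w)$.

Now take $u=w^*$. By convexity, $\phi(w^*)\le f^*+G(w)/2$. Therefore

$$
G(w^+)\le\frac2SG(w)+\sum_{l=1}^{m-1}\frac{\beta_l}S\Big(\frac{G(w)}2+\frac{2R^2}{l(l+1)}\Big)
\le\Big(\frac12+\frac1S\Big)G(w)+\frac{18R^2}{m^2}.
$$

Since $S\ge8$, this proves the bound on $G(w^+)$.

Finally, (2.3) and (2.2) give

$$
\mathcal D_i(w^*)=\mathbb E\,h\Big(\frac{\langle b,w+w^*\rangle}{\langle b,w+x_i\rangle}\Big)
\ge\frac12\,\mathbb E\Big(\frac{\langle b,w^*\rangle}{\langle b,w+x_i\rangle}-2\Big)_+
=\frac14V\Big(\frac{w+x_i}2\Big).
$$

We use convexity of $V$, then (A.1) with $i=m$ and the inequality $\phi(y_m)\ge f^*$. This yields

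$$
V(w^+)\le\frac{4(m+1)}S\sum_{i\le m}i\,\mathcal D_i(w^*)
\le\frac{12}{m(m+2)}\Big(R^2+\frac{m(m+1)}4G(w)\Big),
$$

which implies the bound on $V(w^+)$. ∎

#### A.1.2 Proof of Lemma 3.2

By (2.3) and optimality of $w^*$, we have $G(w)\ge\mathbb E\,h(1/r_w)$. Each value $r=r_w$ falls into at least one of three cases.

- If $r\le8$, then (2.2) gives $(r-1)^2\le2\max\{r,r^2\}\,h(1/r)\le128\,h(1/r)$.
- If $r>8$ and $r-1\le U$, then $(r-1)^2\le2U(r-4)$.
- If $r-1>U$, then $(r-1)^2\le U^{2-p}(r-1)^p$.

Averaging over the columns proves the lemma. ∎

#### A.1.3 Proof of Theorem 3.3

By Lemma 3.1, every $w^t$ lies in $X^0$. Put $\Psi_t=G(w^t)+V(w^t)/24$. The same lemma gives

$$
\Psi_{t+1}\le\frac34\Psi_t+\frac{19R^2}{m^2}.
$$

Apply Lemma 3.2 with $U=m^2/7500\ge3$ to get $R^2\le48U\Psi_t+U^{2-p}\Lambda_p$. Since $19\cdot48/7500<1/8$ and $m\ge150\gamma^t$,

$$
\Psi_{t+1}\le\frac78\Psi_t+\frac{19\cdot7500^{p-2}}{m^{2p-2}}\Lambda_p
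\le\frac78\Psi_t+\frac18\Big(\frac{15}{16}\Big)^t\Lambda_p .
$$

The inequality $(r-4)_+\le|r-1|^p$ gives $\Psi_0\le2\Lambda_p$. By induction,

$$
\Psi_t\le2\Lambda_p(15/16)^t=2\Lambda_p\gamma^{-(2p-2)t}.
$$

Suppose that exactly $t$ stages are completed within $k$ queries. Then

$$
k<\sum_{s=0}^t\lceil150\gamma^s\rceil\lesssim\gamma^t,
$$

which gives the stated rate. The stage lengths grow geometrically, so $t=O(\log k)$. ∎

### A.2 Proofs for the lower bounds

#### A.2.1 Proof of Lemma 4.3

Put $D=(q+1)T\ge4$, $A=\kappa(1+4D^2)$ and $I=[-\frac12,A]$. The length of $I$ satisfies $4D^2\le|I|\le2A$.

*Step 1: measures with equal moments.* Let $\rho=\rho^+-\rho^-$ be the Jordan decomposition of the measure in Lemma B.1. Taking $P=1$ there shows that $\rho^+$ and $\rho^-$ have a common mass $\alpha$. The probability measures

$$
\mu=\frac{\nu+\rho^-}{1+\alpha},\qquad \tilde\mu=\frac{\delta_0+\rho^+}{1+\alpha}
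$$

are supported in $I$ and have the same moments up to degree $D$. For $0\le s\le p$, Lemma B.1 gives $\int y^s\,d|\rho|\lesssim\kappa^{s-2}$. Hence

$$
\mathcal W(\mu,\nu)+\mathcal W(\tilde\mu,\delta_0)\lesssim\frac1\kappa,\qquad
\int|y|^p\,d(\mu+\tilde\mu)\lesssim\kappa^{p-2}. \tag{A.2}
$$

*Step 2: the lists.* Set

$$
J_2=2\lceil48AD\rceil,\quad J_1=2\lceil\kappa DA^pJ_2\rceil,\quad J=J_1+DJ_2,\quad
\theta=\frac1{8ADJ_1},\quad \eta=\frac1{4D}.
$$

Both $J$ and $1/\theta$ are at most a fixed power of $\kappa T$.

Using equally spaced quantiles, choose lists $u,\tilde u\in I^{J_1}$ with $\mathcal W(\mu_u,\mu)\le2A/J_1$ and $\mathcal W(\mu_{\tilde u},\tilde\mu)\le2A/J_1$. Let $y_1,\dots,y_D$ and $P_1,\dots,P_D$ be the nodes and polynomials of Lemma B.2.

The list $a$ consists of $u$ together with $J_2$ copies of each $y_i$. It does not depend on the points $z_t$. The list $\tilde a$ consists of $\tilde u$ together with $J_2$ copies of each $y_i+s_i$, where $s\in[-\eta,\eta]^D$ is chosen below. All entries lie in $I$.

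For every such $s$, both $\mathcal W(\mu_a,\mu)$ and $\mathcal W(\mu_{\tilde a},\tilde\mu)$ are at most

$$
\frac{2A(1+DJ_2)}{J_1}\lesssim\frac{A^{1-p}}\kappa .
$$

The function $|y|^p$ is $pA^{p-1}$-Lipschitz on $I$. Thus (A.2) implies (4.1) and (4.2).

*Step 3: exact matching.* Given $z_1,\dots,z_T\in[0,2\theta]$, put

$$
\omega(y)=\prod_{t=1}^T(1+yz_t)^{q+1},\qquad \Phi_r(y)=\int_0^y\frac{P_r(y')}{\omega(y')}\,dy'\quad(r\in[D]).
$$

On $I$ we have $|\omega-1|\le e^{2AD\theta}-1\le1/(2J_1)$, so $|1/\omega-1|\le1/J_1$.

It follows that $\Phi_r$ is within $2A/J_1$ of $\int_0^yP_r$ on $I$. The latter is a polynomial of degree at most $D$ that is 2-Lipschitz on $I$. Its integrals under $\mu$ and $\tilde\mu$ agree. Therefore

$$
\varepsilon_r:=\sum_{i=1}^{J_1}\big(\Phi_r(u_i)-\Phi_r(\tilde u_i)\big)
\quad\text{satisfies}\quad
|\varepsilon_r|\le4A+8A\le\frac{J_2\eta}2 .
$$

Define

$$
\Theta_r(s)=\sum_{i=1}^D\big(\Phi_r(y_i+s_i)-\Phi_r(y_i)\big).
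$$

For $|y-y_i|\le\eta$, Lemma B.2 gives

$$
\big|P_r(y)/\omega(y)-\mathbf 1_{\{r=i\}}\big|\le\eta+2/J_1\le2\eta .
$$

Hence $|\Theta_r(s)-s_r|\le2D\eta^2=\eta/2$ on the cube $[-\eta,\eta]^D$. The continuous map $s\mapsto s-\Theta(s)+\varepsilon/J_2$ therefore sends the cube into itself.

By Brouwer's theorem, this map has a fixed point, which we take as $s$. Then $J_2\Theta(s)=\varepsilon$, which means

$$
\sum_{i=1}^J\Phi_r(a_i)=\sum_{i=1}^J\Phi_r(\tilde a_i)\qquad\text{for all }r\in[D]. \tag{A.3}
$$

Finally, fix $t$ and $0\le j\le q$. Let $F(y)=\partial_z^j\log(1+yz)|_{z=z_t}$. Then $F(0)=0$, and

$$
F'(y)=\frac{z_t}{1+yz_t}\quad(j=0),\qquad
F'(y)=\frac{(-1)^{j-1}j!\,y^{j-1}}{(1+yz_t)^{j+1}}\quad(j\ge1).
$$

In both cases $\omega F'$ is a polynomial of degree less than $D$. So $F$ is a linear combination of $\Phi_1,\dots,\Phi_D$. By (A.3), $\sum_iF(a_i)=\sum_iF(\tilde a_i)$, as required. ∎

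#### A.2.2 Proof of Lemma 4.4

In this proof, expectations are taken within a block. On $\Delta_M$ we have $\sum_\ell\sigma_\ell=\sum_\ell\tau_\ell=n$. Hence (4.4) gives

$$
2nf(w)-\mathcal R(w)=-\sum_\ell\mathbb E\log(1+\langle\xi,x_\ell\rangle)-\sum_\ell\mathbb E\log(1+\langle\zeta,g_\ell\rangle).
$$

For a symmetric random variable $Y$ with $|Y|\le\frac12$,

$$
\frac12\mathbb EY^2\le-\mathbb E\log(1+Y)=-\frac12\mathbb E\log(1-Y^2)\le\frac23\mathbb EY^2 . \tag{A.4}
$$

In a link block, this applies to $Y=\langle\zeta,g_\ell\rangle$. In both versions, $\mathbb EY^2=\lambda\|g_\ell\|_2^2/4$.

In node block $\ell$, opening has not changed the joint law of the entries $\xi_v$ with $v\ne\pi_\ell$. We couple $\xi$ with a vector $\xi'$ as follows. Set $\xi'_{\pi_\ell}=0$. Replace each other entry drawn from $\mu_a$ by an optimally coupled variable with law $\nu$, independently across entries. In the sparse version, the entries outside the selected coordinate remain zero.

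By (4.1) and (4.2), $\mathbb E|\xi_v-\xi'_v|\le\lambda c_0/\kappa$ for every $v$. The logarithm is 2-Lipschitz on $[\frac12,\infty)$, so

$$
\big|\mathbb E\log(1+\langle\xi,x_\ell\rangle)-\mathbb E\log(1+\langle\xi',x_\ell\rangle)\big|
\le\frac{2\lambda c_0}\kappa=\frac\lambda{n^2}.
$$

Now (A.4) applies to $Y=\langle\xi',x_\ell\rangle$, for which $\mathbb EY^2=\frac\lambda4\sum_{v\ne\pi_\ell}x_{\ell,v}^2$. Summing over the blocks proves the lemma. ∎

#### A.2.3 Proof of Lemma 4.5

*An upper bound on $f^*$.* Consider a random walk that follows $\pi$ up to a uniformly chosen layer $i\in[n]$. After that, it moves to a uniformly chosen successor at each step. Let $nw^\circ_{\ell,v}$ be the probability that it visits $(\ell,v)$.

At $w^\circ$, every $\sigma_\ell$ equals $1$ and every $g_\ell$ vanishes. Given $i<\ell$, the position in layer $\ell$ is uniform on $2^{\min\{\ell-i,L\}}$ nodes. The triangle inequality and (4.3) give

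$$
\Big(\sum_{v\ne\pi_\ell}x_{\ell,v}^2\Big)^{1/2}\le\frac1n\sum_{s\ge1}2^{-s/2}+Q^{-1/2}\le\frac{2+\sqrt2}n .
$$

Thus $\mathcal E(w^\circ)\le12/n$ and $\mathcal R(w^\circ)=0$. Lemma 4.4 yields $2nf^*\le3\lambda/n$.

*A lower bound on $f(w)$.* It suffices to show that $2nf(w)\ge7\lambda/n$.

We have $h(t)>1/6$ outside $[\frac12,2]$. So if some $\sigma_\ell$ lies outside this interval, Lemma 4.4 gives

$$
2nf(w)\ge\frac16-\frac\lambda n\ge\frac{7\lambda}n .
$$

Otherwise, all $\sigma_\ell$ and $\tau_\ell$ lie in $[\frac12,2]$. Put $m_\ell=nw_{\ell,\pi_\ell}$. Let $(\ell+1,\pi'_{\ell+1})$ be the successor of $(\ell,\pi_\ell)$ that is off the path, and let $v_\ell=\pi_\ell\bmod(Q/2)$. The definition of the imbalances gives

$$
m_1\ge\frac12-4|g_{n,0}|,\qquad m_{\ell+1}\ge m_\ell-4|g_{\ell,v_\ell}|-2x_{\ell+1,\pi'_{\ell+1}} .
$$

On the other hand, $m_d=\sigma_dx_{d,\pi_d}\le\frac14$. Consequently,

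$$
|g_{n,0}|+\sum_{\ell<d}\big(|g_{\ell,v_\ell}|+x_{\ell+1,\pi'_{\ell+1}}\big)\ge\frac1{16}.
$$

The squares of these $2d-1$ numbers are distinct terms of $\mathcal E(w)$. By the Cauchy-Schwarz inequality, $\mathcal E(w)\ge1/(512d)=64/n$. Lemma 4.4 now gives $2nf(w)\ge7\lambda/n$. ∎

#### A.2.4 Proof of Lemma 4.6

At the uniform point, $\mathcal R=0$, and the only nonzero imbalance is $g_{n,0}\le\frac12$. Thus $\mathcal E(w^0)\le n/Q+\frac14\le\frac12$. By Lemma 4.4, $G(w^0)\le\lambda$, and every $w\in X^0$ satisfies

$$
\mathcal R(w)\le\lambda\Big(\frac1{12}+\frac2n\Big)\le\frac\lambda6 .
$$

Fix $w\in X^0$. All $\sigma_\ell$ and $\tau_\ell$ then lie in $[\frac12,2]$, so $\langle b,w\rangle\ge\frac14$ for every column. By (2.2), both $|\sigma_\ell-1|^p$ and $|\tau_\ell-1|^p$ are at most $4\mathcal R(w)\le\lambda$.

In a node block,

$$
|\langle b,w\rangle-1|\le|\sigma_\ell-1|+2|\langle\xi,x_\ell\rangle| .
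$$

By Jensen's inequality, (4.1) and (4.2), the block average of $|\langle\xi,x_\ell\rangle|^p$ is at most $\lambda c_0\kappa^{p-2}$. Link blocks are treated in the same way, using $\|g_\ell\|_1\le1$. Hence

$$
\mathbb E|\langle b,w\rangle-1|^p\lesssim\lambda\kappa^{p-2}\qquad\text{for all }w\in X^0 .
$$

This applies in particular to $w^*$. Since

$$
\max\big(|r_w-1|,\,|r_w^{-1}-1|\big)\le4\,|\langle b,w\rangle-\langle b,w^*\rangle|,
$$

we obtain $\Lambda_p\lesssim\lambda\kappa^{p-2}\lesssim\lambda n^{2p-4}$. ∎

#### A.2.5 Proof of Proposition 4.7

We may assume that the method makes exactly $k$ queries $w^1,\dots,w^k$. Treat its output as a final query $w^T$. A query with some $\sigma_\ell=0$ receives the answer $+\infty$ on all our instances. Such a query imposes no condition and is ignored in the definitions below.

*Safe nodes.* Call $(\ell,v)$ *exposed at time $t$* if $x_{\ell,v}(w^s)>\theta$ for some $1\le s\le\min\{t,T\}$. Each layer has at most $T/\theta$ exposed nodes. For convenience, continue the graph beyond layer $n$, with no exposed nodes there.

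From any node there are $Q$ walks of $L$ steps, and their endpoints are distinct. Call a node *$t$-safe* if at least half of these walks avoid the nodes exposed at time $t$. The starting node is not counted.

A uniform random walk from a uniform node of a layer is uniform in every later layer. By (4.3), it meets an exposed node within $L$ steps with probability at most

$$
\frac{LT}{\theta Q}\le\frac18 .
$$

By Markov's inequality, at most a quarter of the nodes in any layer fail to be $t$-safe. This gives the following property.

> $(\ast)$ From every $(t-1)$-safe node, some walk of $L$ steps avoids the nodes exposed at time $t-1$ and ends at a $t$-safe node.

*Construction.* Start the path at $(1,0)$, which is $0$-safe. Open this node using lists of zeros. When $w^t$ arrives, extend the path by a walk from $(\ast)$ and open its $L$ new nodes as described next. Then answer the query using the current matrix. After time $T$, continue in the same way, without new queries, until the path reaches layer $n$.

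Let $(\ell,v)$ be a node added at time $t$. Node block $\ell$ has not been changed before. For each group of columns associated with this node, define

$$
\beta(w)=1+\sum_{v'\ne v}\xi_{v'}x_{\ell,v'}\ge\frac12,\qquad z(w)=\frac{x_{\ell,v}}{\beta(w)} .
$$

The columns in the group satisfy

$$
\langle b,w\rangle=\sigma_\ell\,\beta(w)\,\big(1+a_iz(w)\big),\qquad i\in[J].
$$

The node was not exposed at time $t-1$, so $z(w^s)\in[0,2\theta]$ at every earlier query. Apply Lemma 4.3 to these values, padded with zeros to $T$ values. Give the group the resulting light list $\tilde a$.

*Consistency.* This replacement changes $Nf(w)$ by

$$
\sum_i\log\big(1+a_iz(w)\big)-\sum_i\log\big(1+\tilde a_iz(w)\big).
$$

The function $z(w)$ is smooth near each earlier query. By the chain rule, the change and all its derivatives of order at most $q$ vanish at those queries. Thus no earlier answer changes. The numbers $M$ and $N$ do not change either.

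By induction on $t$, the method makes the same queries on the final instance as it did during the construction, and it returns the same output.

After $T$ extensions the path has $TL+1=d-1$ nodes. Hence $(d,\pi_d)$ is added at time $T+1$ and is not exposed at time $T$. In particular, $x_{d,\pi_d}(\hat w)\le\theta$ whenever $f(\hat w)<\infty$. ∎

#### A.2.6 Proof of Theorem 4.1

Since $\theta\le1/8$, Proposition 4.7 and Lemmas 4.5 and 4.6 give an instance with

$$
f(\hat w)-f^*\ge\frac{2\lambda}{n^2},\qquad \Lambda_p\lesssim\lambda n^{2p-4}.
$$

Recall that $n$ is of order $k\log k$, and that $Q$ and $J$ are bounded by powers of $k$. The sparse version has $\lambda=1/Q$, $M=nQ$ and $N=2nQJ$, which proves (a). The dense version has $\lambda=1$, $M=nQ$ and $N=2nJ^Q$, which proves (b). ∎

#### A.2.7 Proof of Corollary 4.2

The upper bound is Theorem 3.3. For the lower bound, put $K=\lceil c'(k\log k)^{2p-4}\rceil$. Append $(K-1)N$ all-ones columns to an instance. The new objective is

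$$
\frac1Kf(w)-\Big(1-\frac1K\Big)\log\sum_iw_i .
$$

A method for the enlarged instances can therefore be simulated with the oracle for $f$. On the simplex, both the error and $\Lambda_p$ are divided by $K$.

Apply Theorem 4.1(b) to the simulated method. The resulting enlarged instance has $\Lambda_p\le1$ and error at least

$$
\frac{c}{K(k\log k)^2}=\Omega\big((k\log k)^{-(2p-2)}\big).\qquad∎
$$

## B Auxiliary results

**Lemma B.1.** Let $D\ge4$ be an integer, let $\kappa\ge1$, and put $A=\kappa(1+4D^2)$. There is a finite signed measure $\rho$ on $[\kappa,A]$ such that

$$
\int(y/\kappa)^p\,d|\rho|\le\frac{3\cdot9^p}{\kappa^2}
\qquad\text{and}\qquad
\int P\,d\rho=\int P\,d\nu-P(0)
$$

for every real polynomial $P$ of degree at most $D$.

*Proof.* Let $P$ have degree at most $D$, and suppose that $|P(y)|\le(y/\kappa)^p$ on $[\kappa,A]$. For complex $z\ne0$, put

$$
Y(z)=\kappa\Big(1-\frac{D^2(1-z)^2}z\Big).
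$$

Then $z^DP(Y(z))$ is a polynomial in $z$. On the unit circle,

$$
Y(z)=\kappa\big(1+D^2|1-z|^2\big)\in[\kappa,A],\qquad \frac{Y(z)}\kappa\le|1+D(1-z)|^2 .
$$

The function $1+D(1-z)$ has real part at least $1$ on the closed unit disc. Its principal powers are therefore analytic and nonzero there. The maximum principle gives

$$
|z|^D\,|P(Y(z))|\le|1+D(1-z)|^{2p}\qquad(0<|z|\le1).
$$

Now let $y$ be complex with $|y|\le2\kappa$. The equation $Y(z)=y$ has two roots whose product is $1$. Choose one with $|z|\le1$. Then $D^2|1-z|^2=|z|\,|1-y/\kappa|\le3$, so

$$
|P(y)|\le(1-\sqrt3/D)^{-D}(1+\sqrt3)^{2p}\le10\cdot9^p .
$$

Cauchy's estimate gives $|P''|\le20\cdot9^p/\kappa^2$ on $[-\frac12,\frac12]$. Hence

$$
\Big|\int P\,d\nu-P(0)\Big|\le\frac18\max_{[-1/2,1/2]}|P''|\le\frac{3\cdot9^p}{\kappa^2}.
$$

Thus the linear functional $(y/\kappa)^{-p}P(y)\mapsto\int P\,d\nu-P(0)$ has norm at most $3\cdot9^p/\kappa^2$ on a subspace of $C[\kappa,A]$. By the Hahn-Banach and Riesz theorems, it is represented by a signed measure $\rho'$ whose total variation is at most this bound. Take $d\rho=(y/\kappa)^{-p}d\rho'$. ∎

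**Lemma B.2.** Let $I$ be a compact interval with $|I|\ge4D^2$. There are distinct points $y_1,\dots,y_D\in I$, each at distance at least $1$ from the endpoints, whose Lagrange basis polynomials $P_1,\dots,P_D$ satisfy $|P_r|\le2$ and $|P_r'|\le1$ on $I$.

*Proof.* Let $\mathsf T_j$ be the Chebyshev polynomials transplanted to $I$, and let $y_1,\dots,y_D$ be the zeros of $\mathsf T_D$. Their distance from the endpoints is at least

$$
|I|\sin^2\frac\pi{4D}\ge\frac{|I|}{4D^2}\ge1 .
$$

Discrete orthogonality gives

$$
P_r(y)=\frac1D\Big(1+2\sum_{j=1}^{D-1}\mathsf T_j(y_r)\,\mathsf T_j(y)\Big),
$$

so $|P_r|\le2$ on $I$. Markov's polynomial inequality states that $\max_I|P'|\le(2D^2/|I|)\max_I|P|$ when $\deg P\le D$. It follows that $|P_r'|\le1$ on $I$. ∎
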